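# Sampling Rows and Columns Together for Non-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling speeds up stochastic gradient methods when a few examples dominate, and coordinate methods when a few features dominate. We show that for non-smooth regression and classification the two savings multiply. Given sampling probabilities for the rows and columns of the data matrix, our method minimizes any convex Lipschitz loss at the rate that single-entry sampling attains for a *linear* objective, up to logarithmic factors. In terms of the resulting condition number $\kappa\propto1/\epsilon$, it reads $\tilde O(\kappa^2)$ entries regardless of the size of the matrix. On balls and boxes it also runs in $\tilde O(\kappa^2)$ time. Stochastic gradient descent on sparsified rows gives $\kappa^3$. The method repeatedly discards half of its examples, replaces them by a linear term built from dual variables, and reads the survivors twice as accurately. We show how to learn near-optimal probabilities from sampled entries, and we prove a matching lower bound for every profile of feature scales. We also show that the row and column structure is needed: for general entrywise importance weights, the optimal exponent is three.

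## 1. Introduction

The entries of a data matrix are seldom equally informative, and a fast optimization method should spend its effort accordingly. Consider the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\ \Big\{f(x):=\sum_{i=1}^n\phi_i(\langle A_i,x\rangle)\Big\},\tag{1}$$

where $A_i$ are the rows of $A\in\mathbb R^{n\times d}$, the losses $\phi_i:\mathbb R\to\mathbb R$ are convex and 1-Lipschitz, and $\mathcal X$ is a closed convex subset of $\{\|x\|_2\le R\}$. Least absolute deviations, quantile regression and support vector machines all have this form.

Namkoong et al. (2017) identify two irregularities that one can exploit here, uneven rows and uneven columns, and give an adaptive sampling method for each. Their stochastic gradient method samples a row and then reads all $d$ of its entries. Their coordinate method samples a column and then reads all $n$ of its entries. The same holds for related work on choosing and learning the probabilities (Zhao and Zhang, 2015; Salehi et al., 2017; Borsos et al., 2018). We ask whether one method can collect both savings.

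The linear case $\phi_i(z)=z$ shows what to hope for. Draw a row $I\sim p$ and a column $J\sim q$. Then $A_{IJ}e_J/(p_Iq_J)$ is an unbiased gradient with second moment

$$V(p,q):=\sum_{i,j}\frac{A_{ij}^2}{p_iq_j}.\tag{2}$$

Hence $\kappa^2$ entries suffice for accuracy $\epsilon$, where $\kappa=R\sqrt V/\epsilon$. If $|A_{ij}|=r_ic_j$, then $V=(\sum_ir_i^2/p_i)(\sum_jc_j^2/q_j)$, so the gains from tuning $p$ and $q$ multiply.

This argument fails when the loss has a kink. The subgradient depends on which side of the kink $\langle A_i,x\rangle$ lies, so a noisy estimate of that inner product gives a biased subgradient. Making the bias small takes about $\kappa$ entries per row, and one needs about $\kappa^2$ rows. The resulting $\kappa^3$ is the best bound independent of $n$ and $d$ that we know how to obtain from existing methods.

We prove that $\tilde O(\kappa^2)$ entries suffice for all convex Lipschitz losses. Our method starts with $\kappa^2$ rows, reading a constant number of entries of each. It ends with $\kappa$ rows, reading about $\kappa$ entries of each. The key step is to show that an approximate *dual* solution makes it safe to discard half of the rows, and that a more accurate dual solution permits a smaller sample.

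The closest earlier work concerns learning from few attributes. For the squared loss, Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) build unbiased gradients from a constant number of entries. Kukliansky and Shamir (2015) add non-uniform feature sampling and obtain the dependence on feature scales that we prove here. These arguments use the linearity of the derivative of the loss. For support vector regression, the bound of Hazan and Koren is super-polynomial in $1/\epsilon$. For the absolute and hinge losses, Bullins et al. (2016) show that a fixed per-example budget limits the attainable precision. We avoid that obstruction by spending the budget unevenly.

Sublinear primal-dual methods (Clarkson et al., 2012; Hazan et al., 2011) read a full row and column per step. The entrywise methods of Carmon et al. (2020) treat games over simplices and Euclidean balls, whereas the dual domain of (1) is a cube. Coreset constructions (e.g. Alishahi et al., 2026) reduce the number of rows but keep each one whole.

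Several of our ingredients have precedents. Linear corrections appear in variance reduction (Johnson and Zhang, 2013), and Portnoy and Koenker (1997) merge rows whose residual signs are known. Trading sample size against resolution is the idea of multilevel Monte Carlo (Giles, 2008). Repeated random halving is standard for $\ell_1$ embeddings (Talagrand, 1990; Cohen and Peng, 2015). Our halving inequality resembles the optimistic rates of Srebro et al. (2010), with column structure taking the role of smoothness.

Section 2 develops the method for given probabilities. Section 3 shows how to learn them, and Section 4 gives lower bounds. Proofs are in the appendices.

## 2. Sampling rows and columns together

**Notation.** An algorithm knows $\mathcal X$ and the losses, and it accesses $A$ one entry at a time. We write $S(f,\hat x):=\mathbb E[f(\hat x)]-\min_{\mathcal X}f$. The norm $\|\cdot\|$ is Euclidean, $A^j$ is the $j$th column of $A$, and $\phi^*$ is the convex conjugate of $\phi$. The letter $C$ denotes universal constants, and $\tilde O$ hides polylogarithmic factors.

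**Assumption 1.** *We are given positive probability vectors $p\in\mathbb R^n$, $q\in\mathbb R^d$ and a number $L>0$ such that, for all $i$ and $j$,*

$$\sum_{j'}\frac{A_{ij'}^2}{q_{j'}}\le L^2p_i^2,\qquad\sum_{i'}\frac{A_{i'j}^2}{p_{i'}}\le L^2q_j^2.$$

For example, if $|A_{ij}|\le r_ic_j$, the assumption holds with $p\propto r$, $q\propto c$ and $L=\|r\|_1\|c\|_1$. In general, the best value of $L$ is

$$\Gamma(A):=\inf_{p,q}V(p,q)^{1/2}.$$

**Proposition 1.** *If $A$ has no zero row or column, then $\Gamma(A)$ is the least $L$ for which some $p,q$ satisfy Assumption 1. For every $A$,*

$$\Gamma(A)^2\le\min\Big\{d\Big(\sum_i\|A_i\|\Big)^2,\ n\Big(\sum_j\|A^j\|\Big)^2\Big\}.$$

See Section A.1 for the proof. After multiplication by $R^2/\epsilon^2$, the first term is the usual bound on the entries read by stochastic gradient descent with Lipschitz-proportional sampling. The second is at most the corresponding bound for coordinate descent, which has $\|A^j\|_1$ in place of $\|A^j\|$. A cost of $(R\Gamma/\epsilon)^2$ is therefore never worse than either bound.

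We now normalize the problem. Draw $I\sim p$ and set

$$a=\frac{A_I}{Lp_I},\qquad\psi(z)=\frac{\phi_I(LRp_Iz)-\phi_I(0)}{LRp_I}.$$

Then $\psi$ is convex and 1-Lipschitz, and $f(Rx)=f(0)+LR\,\mathbb E[\psi(\langle a,x\rangle)]$. Assumption 1 becomes

$$\sum_j\frac{a_j^2}{q_j}\le1\ \text{ always},\qquad\mathbb E[a_j^2]\le q_j^2\ \text{ for all }j.\tag{3}$$

In particular, $\|a\|\le1$. We describe the algorithm in these units, with $\mathcal X$ rescaled to lie in the unit ball. It uses only independent copies $(a_i,\psi_i)$ of $(a,\psi)$.

### 2.1. Reading a row at resolution $K$

Fix an integer $K\ge1$. For $s=1,\dots,K$, make a singleton group of the first index $j$ with $q_1+\dots+q_j\ge s/K$. Let each maximal run of remaining indices form one more group. There are at most $2K$ groups, and every non-singleton group $g$ has mass $q(g)\le1/K$.

A *$K$-sketch* of $a$ draws one index $J_g$ from each group, independently and with probabilities proportional to $q$, and returns

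$$\tilde a=\sum_g\frac{q(g)}{q_{J_g}}\,a_{J_g}e_{J_g}.$$

This is a stratified form of entrywise sparsification (Achlioptas and McSherry, 2007).

**Proposition 2.** *Under (3), a $K$-sketch satisfies $\mathbb E[\tilde a\mid a]=a$ and $\mathbb E[\|\tilde a-a\|^2\mid a]\le1/K$. For $N\ge K$ independent rows with independent $K$-sketches,*

$$\mathbb E\Big[\sup_{\|x\|\le1}\frac1N\sum_{i=1}^N|\langle\tilde a_i-a_i,x\rangle|\Big]\le\frac3K.$$

See Section A.2 for the proof. With $O(NK)$ entries we can thus solve a problem on $N$ rows to accuracy $O(1/K)$. However, a plain sample of $N$ rows represents $f$ only to accuracy $N^{-1/2}$, which leads to the cubic bound.

### 2.2. Discarding rows by halving

Consider an objective and its Lagrangian,

$$F(x)=\langle\ell,x\rangle+\frac1N\sum_{i=1}^N\psi_i(\langle a_i,x\rangle),\qquad
\mathcal L(x,y)=\langle\ell,x\rangle+\frac1N\sum_{i=1}^N\big(y_i\langle a_i,x\rangle-\psi_i^*(y_i)\big).\tag{4}$$

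Here $y_i\in\operatorname{dom}\psi_i^*\subset[-1,1]$. The *gap* of a pair $(x,y)$ with $x\in\mathcal X$ is $F(x)-\min_{\mathcal X}\mathcal L(\cdot,y)$. Given $y$, define

$$D_i(z):=\psi_i(z)-y_iz+\psi_i^*(y_i).\tag{5}$$

Each $D_i$ is nonnegative and 2-Lipschitz, and $F(x)=\mathcal L(x,y)+\frac1N\sum_iD_i(\langle a_i,x\rangle)$. The first term is affine in $x$, so it is cheap to estimate. If $y$ is nearly optimal, the second term is small at every nearly optimal $x$. We subsample only the second term.

For even $N$, a *random halving* is a vector $\sigma\in\{\pm1\}^N$ obtained by pairing consecutive indices and giving each pair the signs $(+,-)$ or $(-,+)$, independently and uniformly.

**Proposition 3.** *Let $N\le T=4^m$ with $N$ even. Fix vectors $a_i$ with $\sum_ja_{ij}^2/q_j\le1$ and nonnegative 2-Lipschitz functions $D_i$. With probability at least $1-1/T$ over a random halving $\sigma$, there is a number $c_\sigma$ such that, for all $\|x\|\le1$,*

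$$\Big|\frac1N\sum_i\sigma_iD_i(\langle a_i,x\rangle)-c_\sigma\Big|\le Cm^{3/2}\sqrt{\frac{\bar D(x)}N},\qquad\text{where }\ \bar D(x):=\frac1N\sum_iD_i(\langle a_i,x\rangle).$$

See Section A.3 for the proof. With a gap of order $1/K$, halving perturbs the objective near its minimum by about $(NK)^{-1/2}$. This depends only on the number of entries read. We can therefore halve $N$ and double $K$ repeatedly, at the same cost and with the same error in every round.

### 2.3. Convergence guarantee

---

**Algorithm 1** Dual Halving

**Input:** integer $m\ge1$. Set $T=4^m$, $K_k=2^k$ and $N_k=T/2^k$.

**Initialize:** draw independent $(a_i,\psi_i)$ for $i\in I_0=\{1,\dots,T\}$, without reading any entries. Set $\tilde\ell_0=0$.

**for** $k\leftarrow0,\dots,m$

1. Draw a $K_k$-sketch $\tilde a_i$ of each row $i\in I_k$.
2. Find $(x^k,y^k)$ with gap at most $1/K_k$ for problem (4) with linear term $\tilde\ell_k$ and data $(\tilde a_i,\psi_i)_{i\in I_k}$.
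3. If $k=m$, **return** $\hat x=x^m$.
4. Draw a random halving $\sigma$ of $I_k$, and set $I_{k+1}=\{i\in I_k:\sigma_i=+1\}$.
5. Draw fresh $K_k$-sketches $\tilde a_i'$, and set $\tilde\ell_{k+1}=\tilde\ell_k-\frac1{N_k}\sum_{i\in I_k}\sigma_iy_i^k\tilde a_i'$.

---

Step 2 is an explicit convex program and reads no further entries. Our main result is the following.

**Theorem 4.** *Under Assumption 1, Algorithm 1 reads at most $4T(m+1)$ entries. In the original units, it achieves*

$$S(f,\hat x)\le C\,\frac{LR\log^3T}{\sqrt T}.$$

*In particular, for $\kappa=LR/\epsilon\ge2$, accuracy $\epsilon$ is reached with $O(\kappa^2\log^7\kappa)$ entries.*

See Section A.4 for the proof. The bound has no further dependence on $n$ or $d$. It assumes no smoothness, margin or density condition, so any fraction of the residuals may lie exactly at a kink.

The proof uses only (3), so it also applies when the rows come from a population. If the features satisfy $|z_j|\le c_j$, then $T$ examples give excess risk $\tilde O(R\|c\|_1/\sqrt T)$ for any convex 1-Lipschitz loss. The learner inspects $O(\log T)$ attributes per example on average, and it must be allowed to return to an example.

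### 2.4. Efficient updates

Each subproblem has at most $2K_k$ blocks of columns, with at most $N_k$ nonzero entries per block. A primal-dual coordinate method that samples blocks according to their norms solves it in $\tilde O(K_k)$ steps.

To measure time, we count arithmetic operations and evaluations of scalar proximal maps of the losses. We assume access to the cumulative sums of $p$ and $q$.

**Proposition 5.** *Let Assumption 1 hold, and let $\mathcal X$ be the ball of radius $R$ or a box containing the origin. Then Algorithm 1 can be implemented in expected time $\tilde O(T)$, with $\hat x$ returned as a sparse vector.*

See Section B for the proof.

### 2.5. Example

Table 1 compares the available bounds when $|A_{ij}|\le r_ic_j$.

| Method | Entries read |
|---|---|
| Row sampling (stochastic gradient) | $d\,(R\Vert r\Vert_1\Vert c\Vert_2/\epsilon)^2$ |
| Column sampling (coordinate descent) | $n\kappa^2$ |
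| Smoothing and accelerated coordinate descent (Allen-Zhu et al., 2016) | $n(d+\kappa)$ |
| Stochastic gradient on sparsified rows (Theorem 8) | $\kappa^3$ |
| Algorithm 1 | $\kappa^2$ |

*Table 1.* Entries sufficient for accuracy $\epsilon$, up to logarithmic factors, with $\kappa=R\|r\|_1\|c\|_1/\epsilon$. The comparison is for entrywise access. Sparse storage, when available, lowers the cost of reading a row or column.

Namkoong et al. (2017, Section 2.5) study the SVM objective $\frac1n\sum_i(1-b_i\langle z_i,x\rangle)_+$ with power-law features, $\frac1n\sum_iz_{ij}^2\le j^{-\alpha}$, and small $n$. Here $A_i=z_i/n$, and Proposition 1 gives $\Gamma(A)\le\sum_jj^{-\alpha/2}$. With the optimal probabilities, our running time is

$$\tilde O\big((R/\epsilon)^2\big)\ \text{ for }\alpha\ge2,\qquad\tilde O\big(d^{2-\alpha}(R/\epsilon)^2\big)\ \text{ for }1<\alpha<2.$$

Up to logarithms, these are the leading terms of their bound on the number of *column updates*, each of which touches $n$ examples. We obtain them as bounds on total work, for any $n$.

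## 3. Adaptive probabilities

Suppose now that $p$ and $q$ are unknown. Some prior information is necessary, since a single large entry can be hidden anywhere. We assume only a crude bound $B\ge\max_{ij}|A_{ij}|$.

For $\theta>0$, define a map $\Psi(\rho,\gamma)=(\rho',\gamma')$ on positive row and column weights by

$$\rho_i'=\max\Big\{\frac\theta n,\Big(\sum_j\frac{A_{ij}^2}{\gamma_j}\Big)^{1/2}\Big\},\qquad
\gamma_j'=\max\Big\{\frac\theta d,\Big(\sum_i\frac{A_{ij}^2}{\rho_i}\Big)^{1/2}\Big\}.\tag{6}$$

This is a variant of matrix scaling. The square roots make it a contraction, so constant-factor estimates of the sums are enough.

---

**Algorithm 2** Learning the Probabilities

**Input:** $B$ and $T\ge n+d$. Set $M=\sqrt{T/(n+d)}$ and $\theta=(ndB/M)^{2/3}$.

**Initialize:** $\rho_i=\theta/n$ and $\gamma_j=\theta/d$.

**repeat** $\lceil\log_2(1+\log M)\rceil$ times: apply (6), replacing each sum by its unbiased estimate from $\lceil CM^2\log T\rceil$ uniformly sampled terms.

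**return** $p\propto\rho$, $q\propto\gamma$ and $L=e^3(\|\rho\|_1+\|\gamma\|_1)^{3/2}$.

---

**Theorem 6.** *Let $T=4^m\ge n+d$. Algorithm 2 takes time $\tilde O(T)$. With probability at least $1-1/T$, its output satisfies Assumption 1 with $L\le C(\Gamma(A)+ndB/M)$. Given any such output, Algorithm 1 achieves*

$$S(f,\hat x)\le CR\log^3T\,\Bigg(\underbrace{\sqrt{\frac{\inf_{p,q}V(p,q)}T}}_{\text{best row and column probabilities}}+\underbrace{\frac{ndB\sqrt{n+d}}T}_{\text{cost of learning them}}\Bigg).$$

See Section A.5 for the proof. The crude bound enters only the term of order $1/T$.

If passes over the data are affordable, we can instead compute the sums in (6) exactly, with $M=nd$ and $B=\max_{ij}|A_{ij}|\le\Gamma(A)$. The same proof then gives $L\le C\,\Gamma(A)$. On balls and boxes, problem (1) is therefore solved without prior information about $A$ in time

$$\tilde O\big(n+d+\operatorname{nnz}(A)+(R\,\Gamma(A)/\epsilon)^2\big).$$

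## 4. Lower bounds

In this section $\mathcal X$ is the ball of radius $R$. Given a known nonnegative matrix $U$, let $\mathfrak M_T(U)$ be the minimax value of $S(f,\hat x)$. The infimum is over adaptive randomized algorithms that read at most $T$ entries in expectation. The supremum is over convex 1-Lipschitz losses and matrices with $|A_{ij}|\le U_{ij}$.

### 4.1. Row and column scales

For a positive vector $c$, let $\lambda_T$ be the unique positive solution of

$$\sum_j\min\{c_j/\lambda,\ c_j^2/\lambda^2\}=T.\tag{7}$$

Since $t-\frac14\le\min\{t,t^2\}\le t$, we have $\lambda_T\asymp\|c\|_1/T$ when $T\ge d$. For smaller budgets, $\lambda_T$ is the scale below which a column is not worth reading.

**Theorem 7.** *For all positive vectors $r,c$ and all $T\ge32$,*

$$\frac18R\|r\|_1\lambda_T\sqrt T-2R\|r\|\|c\|\ \le\ \mathfrak M_T(rc^\top)\ \le\ CR\|r\|_1\lambda_T\sqrt T\log^4T.$$

*The lower bound holds already for linear losses.*

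See Section A.6 for the proof. The subtracted term reflects that a finite matrix can be read completely. For constant $r$ and $c$, it is negligible when $d\le T\ll nd$. For any $c$, it vanishes as the row mass is spread over more rows. Thus, for large data sets and every profile of feature scales, non-smooth losses are as easy as linear ones up to logarithmic factors.

### 4.2. General entrywise scales

For a linear objective, sampling entries in proportion to $U_{ij}$ gives error $\Lambda R/\sqrt T$, where $\Lambda=\sum_{ij}U_{ij}$. Theorem 4 nearly matches this when $U$ has rank one. For general $U$, no method can.

**Theorem 8.** *Let $k\ge1$ be an integer. Every $U$ satisfies $\mathfrak M_{k^3}(U)\le4\Lambda R/k$. Conversely, there is a nonzero $U$ with*

$$\mathfrak M_{k^3/2}(U)\ge\frac{\Lambda R}{110\,k},$$

*even for least absolute deviations with all magnitudes $|A_{ij}|$ known.*

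See Section A.7 for the proof. The worst-case number of entries is thus $\Theta((\Lambda R/\epsilon)^3)$ for general scales and $\tilde\Theta((\Lambda R/\epsilon)^2)$ for scales that factor into rows and columns.

## A. Proofs

We use two standard facts. The first follows from symmetrization and contraction (Ledoux and Talagrand, 1991). If $(h_i,\xi_i)$ are i.i.d. and each $h_i$ is 1-Lipschitz with $h_i(0)=0$, then

$$\mathbb E\sup_{\|x\|\le1}\Big\{\frac1N\sum_{i=1}^Nh_i(\langle\xi_i,x\rangle)-\mathbb E\,h_1(\langle\xi_1,x\rangle)\Big\}\le2\sqrt{\frac{\mathbb E\|\xi_1\|^2}N}.\tag{8}$$

The second is the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). Let $|\cdot|_\circ$ be a seminorm and $Z$ a standard Gaussian vector. Then the Euclidean unit ball is covered by at most $\exp(C(\mathbb E|Z|_\circ)^2/t^2)$ balls of $|\cdot|_\circ$-radius $t$.

### A.1. Proof of Proposition 1

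Under Assumption 1, $V(p,q)\le\sum_iL^2p_i=L^2$, so $L\ge\Gamma(A)$.

If $A$ has no zero row or column, then $V$ diverges at the boundary of the product of simplices, so it has an interior minimizer. For fixed $q$, put $s_i=(\sum_jA_{ij}^2/q_j)^{1/2}$. By Cauchy–Schwarz, the unique optimal $p$ is proportional to $s$, and the optimal value is $\|s\|_1^2$. At the joint minimizer we therefore have $s_i=\Gamma(A)p_i$. The symmetric identity holds for columns, which gives Assumption 1 with $L=\Gamma(A)$.

For the two upper bounds, take $q$ uniform and optimize $p$, and then do the reverse. □

### A.2. Proof of Proposition 2

Unbiasedness is immediate. Put $\xi=\tilde a-a$. Given $a$, the groups contribute independent centered terms to $\xi$, and singletons contribute zero. Summing over non-singleton groups and using (3),

$$\mathbb E[\|\xi\|^2\mid a]\le\sum_g\sum_{j\in g}\frac{q(g)}{q_j}a_j^2\le\frac1K,\qquad
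\mathbb E\langle\xi,x\rangle^2\le\sum_g\sum_{j\in g}q(g)\,q_j\,x_j^2\le\frac{\|x\|^2}{K^2}.$$

Now apply (8) with $h_i=|\cdot|$. The expected supremum is at most $1/K+2/\sqrt{NK}\le3/K$. □

### A.3. Proof of Proposition 3

For general unit vectors, the logarithm of the covering number below can be of order $u^{-2}$. The column probabilities reduce this to $u^{-1}$.

**Lemma 1.** *For $1/T\le u\le1$, the set $\{(\langle a_i,x\rangle)_{i\le N}:\|x\|\le1\}$ has an $\ell_\infty$-cover of radius $u$ and cardinality at most $\exp(Cm/u)$.*

**Proof of Lemma.** Split the coordinates into $J=\{j:q_j>u\}$ and its complement. We have $|J|\le1/u$ and $\|a_i\|\le1$. A Euclidean net of size $(1+4/u)^{1/u}$ therefore approximates the contribution of $J$ within $u/2$.

Let $a_i^-$ be the restriction of $a_i$ to the complement of $J$. Then $\|a_i^-\|^2\le u\sum_ja_{ij}^2/q_j\le u$. The seminorm $|x|_\circ=\max_i|\langle a_i^-,x\rangle|$ thus satisfies $\mathbb E|Z|_\circ\le\sqrt{2u\log(2N)}$. Dual Sudakov gives a cover of radius $u/2$ and size $\exp(C\log(2N)/u)$. Sums of elements of the two covers form the required cover. □

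For $s=0,\dots,2m$, let $u_s=2^{-s}$ and let $\mathcal V_s$ be the cover at radius $u_s$. We may take $\mathcal V_0=\{0\}$. Given $x$, put $z_i=\langle a_i,x\rangle$, choose $z^s\in\mathcal V_s$ with $\|z^s-z\|_\infty\le u_s$, and define

$$h_i^s=\big(D_i(z_i^s)-2u_s\big)_+.$$

Since $D_i$ is nonnegative and 2-Lipschitz,

$$\big(D_i(z_i)-4u_s\big)_+\le h_i^s\le D_i(z_i).\tag{9}$$

Hence $|h_i^{s+1}-h_i^s|\le\min\{4u_s,D_i(z_i)\}$, and so

$$\|h^{s+1}-h^s\|^2\le4u_sN\bar D(x).\tag{10}$$

As $x$ varies, $h^{s+1}-h^s$ takes at most $|\mathcal V_s||\mathcal V_{s+1}|\le\exp(Cm/u_s)$ values. For a fixed vector $v$, Hoeffding's inequality applied to the pairs gives $\mathbb P(|\langle\sigma,v\rangle|>t\|v\|)\le2e^{-t^2/4}$. Take $t^2=C'm/u_s$ for a large constant $C'$, and apply a union bound over the values and over $s$. By (10), with probability at least $1-1/T$,

$$|\langle\sigma,h^{s+1}-h^s\rangle|\le2\sqrt{C'mN\bar D(x)}\qquad\text{for all }x\text{ and all }s<2m.$$

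For the remainder, (9) and $u_{2m}=1/T\le1/N$ give

$$\sum_i|D_i(z_i)-h_i^{2m}|\le\sqrt N\sqrt{4u_{2m}N\bar D(x)}\le2\sqrt{N\bar D(x)}.$$

The vector $h^0$ does not depend on $x$. Summing the increments and dividing by $N$ proves the claim with $c_\sigma=\langle\sigma,h^0\rangle/N$. □

### A.4. Proof of Theorem 4

Each round reads at most $2\cdot2K_kN_k=4T$ entries. For the error bound we work in normalized units, so $f(x)=\mathbb E\,\psi(\langle a,x\rangle)$.

Define $\ell_k$ by the recursion in Step 5, with the true rows $a_i$ in place of $\tilde a_i'$ and with $\ell_0=0$. Let $F_k$ and $\mathcal L_k$ be given by (4), with linear term $\ell_k$ and the true rows in $I_k$. Put

$$E_k(x)=F_k(x)-\min_{\mathcal X}F_k,\qquad\Delta_k=F_k(x^k)-\min_{\mathcal X}\mathcal L_k(\cdot,y^k).$$

**The gaps are small.** The process $\tilde\ell_k-\ell_k$ is a martingale, because Step 5 uses fresh sketches. Since $|y_i^k|\le1$, Proposition 2 bounds the second moment of each increment by $1/(N_kK_k)=1/T$. Thus $\mathbb E\|\tilde\ell_k-\ell_k\|\le\sqrt{m/T}$.

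The sketched objective and Lagrangian differ from $F_k$ and $\mathcal L_k$, uniformly, by at most

$$\delta_k=\|\tilde\ell_k-\ell_k\|+\sup_{\|x\|\le1}\frac1{N_k}\sum_{i\in I_k}|\langle\tilde a_i-a_i,x\rangle|.$$

The set $I_k$ depends only on the halving signs, so its rows are i.i.d. Also $K_k\le\sqrt T\le N_k$. Proposition 2 therefore applies, and

$$\mathbb E\Delta_k\le\frac1{K_k}+2\,\mathbb E\delta_k\le\frac7{K_k}+2\sqrt{\frac mT}\le\frac{9\sqrt m}{K_k}.\tag{11}$$

**One halving.** Fix $k<m$ and condition on everything before Step 4 of round $k$. Define $D_i$ by (5) with $y=y^k$. For every $x\in\mathcal X$,

$$\bar D(x)=F_k(x)-\mathcal L_k(x,y^k)\le E_k(x)+\Delta_k.$$

Row $i\in I_k$ has weight $(1+\sigma_i)/N_k$ in $F_{k+1}$. Hence, up to a constant independent of $x$,

$$F_{k+1}(x)-F_k(x)=\frac1{N_k}\sum_{i\in I_k}\sigma_iD_i(\langle a_i,x\rangle).$$

Let $\beta=Cm^{3/2}$ be the factor in Proposition 3. Apply that proposition at $x$ and at a minimizer of $F_k$, and subtract. With probability at least $1-1/T$, for all $x\in\mathcal X$,

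$$E_k(x)\le E_{k+1}(x)+\beta\sqrt{\frac{E_k(x)}{N_k}}+2\beta\sqrt{\frac{\Delta_k}{N_k}}.\tag{12}$$

**All halvings.** With probability at least $1-m/T$, inequality (12) holds for every $k<m$. It is uniform in $x$, so we may take $x=\hat x$. Let $\bar E=\max_{k\le m}E_k(\hat x)$. Weak duality gives $E_m(\hat x)\le\Delta_m$, and $\sum_{k<m}N_k^{-1/2}\le3T^{-1/4}$. Summing (12) from the maximizing index onward,

$$\bar E\le\Delta_m+3\beta T^{-1/4}\sqrt{\bar E}+2\beta\sum_{k<m}\sqrt{\Delta_k/N_k}.$$

The middle term is at most $\bar E/2+9\beta^2/(2\sqrt T)$. Therefore

$$E_0(\hat x)\le2\Delta_m+\frac{9\beta^2}{\sqrt T}+4\beta\sum_{k<m}\sqrt{\Delta_k/N_k}.$$

On the remaining event $E_0(\hat x)\le2$, because $F_0$ is 1-Lipschitz. By (11), Jensen's inequality and $N_kK_k=T$,

$$\mathbb E\,E_0(\hat x)\le\frac{18\sqrt m+9\beta^2+12\beta m^{5/4}}{\sqrt T}+\frac{2m}T\le\frac{Cm^3}{\sqrt T}.$$

**The initial sample.** Let $x^\star$ minimize $f$ over $\mathcal X$. Then

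$$f(\hat x)-f(x^\star)\le E_0(\hat x)+\sup_{\mathcal X}(f-F_0)+(F_0-f)(x^\star).$$

The last term has mean zero. By (8) with $h_i=-\psi_i$, the middle term has mean at most $2/\sqrt T$. Multiplying by $LR$ completes the proof. □

### A.5. Proof of Theorem 6

Write $w=(\rho,\gamma)$ and consider the region where $\rho_i\ge\theta/n$ and $\gamma_j\ge\theta/d$ for all $i,j$. On this region the function

$$\Phi(w)=\sum_{i,j}\frac{A_{ij}^2}{\rho_i\gamma_j}+\|\rho\|_1+\|\gamma\|_1$$

attains its minimum at some $w^\circ=(\rho^\circ,\gamma^\circ)$. Optimality in each coordinate gives $\Psi(w^\circ)=w^\circ$. Evaluate $\Phi$ at $\rho_i=V^{1/3}p_i+\theta/n$ and $\gamma_j=V^{1/3}q_j+\theta/d$, where $V=V(p,q)$. Taking the infimum over $p,q$ yields

$$\|w^\circ\|_1\le\Phi(w^\circ)\le3\Gamma(A)^{2/3}+2\theta.\tag{13}$$

The map $\Psi$ is a $\frac12$-contraction in the metric $\operatorname{dist}(w,w')=\|\log w-\log w'\|_\infty$. Each sampled row term satisfies

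$$0\le\frac{dA_{ij}^2}{\gamma_j}\le\frac{d^2B^2}\theta=M^2\Big(\frac\theta n\Big)^2,$$

and symmetrically for columns. In particular, the initial point is within distance $\log M$ of $w^\circ$.

By Bernstein's inequality, the estimate of a row sum $s$ has error at most $\frac12\max\{s,(\theta/n)^2\}$, except with probability $T^{-3}$. The analogous statement holds for columns. There are at most $T^2$ estimates, so all of them are this accurate with probability at least $1-1/T$.

On that event, each update is within distance $\frac12$ of the exact update. After $t$ iterations, $\operatorname{dist}(w,w^\circ)\le2^{-t}\log M+1$, which is at most 2 at termination. Consequently,

$$\sum_j\frac{A_{ij}^2}{\gamma_j}\le e^2(\rho_i^\circ)^2\le e^6\rho_i^2,\qquad\text{so}\qquad\sum_j\frac{A_{ij}^2}{q_j}\le e^6\|\gamma\|_1\|\rho\|_1^2\,p_i^2\le L^2p_i^2.$$

The column condition is symmetric. By (13),

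$$L\le C\big(\Gamma(A)+\theta^{3/2}\big)=C\big(\Gamma(A)+ndB/M\big).$$

Each iteration uses $O((n+d)M^2\log T)=O(T\log T)$ samples. Theorem 4 gives the error bound. □

### A.6. Proof of Theorem 7

By scaling, assume $R=\|r\|_1=1$. Write $\lambda=\lambda_T$.

**Upper bound.** Let $J=\{j:c_j\ge\lambda\}$. Equation (7) gives $\|c_J\|_1\le\lambda T$ and $\|c_{J^c}\|\le\lambda\sqrt T$. Setting the coordinates outside $J$ to zero increases the optimal value by at most $\|c_{J^c}\|$. If $J$ is empty, return zero. Otherwise, apply Theorem 4 to the columns in $J$, with $L=\|c_J\|_1$ and the largest $m$ satisfying $4^{m+1}(m+1)\le T$. Since $4^m\ge T/(C\log T)$, the bound follows.

**Lower bound.** Let $\delta_j=\frac14\min\{1,\sqrt{\lambda/c_j}\}$, and draw independent uniform signs $v_j$. Given $v$, draw independent signs $s_{ij}$ with mean $\delta_jv_j$. Set $A_{ij}=r_ic_js_{ij}$ and $\phi_i(z)=z$. Then $f(x)=\langle g,x\rangle$ with $g_j=c_j\sum_ir_is_{ij}$. The vector $\bar g=(c_j\delta_jv_j)_j$ satisfies

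$$\|\bar g\|=\frac{\lambda\sqrt T}4,\qquad\mathbb E\|g-\bar g\|\le\|r\|\|c\|.$$

Let $\mu_j$ be the posterior mean of $v_j$ given the entries read so far. The posterior factors over columns. Reading a new sign $s$ in column $j$ changes $\mu_j$ by

$$\frac{s\delta_j(1-\mu_j^2)}{1+s\delta_j\mu_j},$$

which has magnitude at most $2\delta_j$. Since $\mu_j$ is a martingale starting at zero, at termination $\mathbb E\mu_j^2\le4\delta_j^2\,\mathbb ET_j$, where $T_j$ counts the reads in column $j$. Using $c_j\delta_j^2\le\lambda/16$ and $\sum_j\mathbb ET_j\le T$,

$$-\mathbb E\langle\bar g,\hat x\rangle\le\Big(\sum_jc_j^2\delta_j^2\,\mathbb E\mu_j^2\Big)^{1/2}\le\frac{\lambda\sqrt T}8.$$

The expected suboptimality for $\langle\bar g,\cdot\rangle$ is thus at least $\lambda\sqrt T/8$. Replacing $\bar g$ by $g$ changes it by at most $2\,\mathbb E\|g-\bar g\|$. □

### A.7. Proof of Theorem 8

**Upper bound.** Sample rows with probabilities $p_i=\sum_jU_{ij}/\Lambda$, and normalize as in Section 2 with $L=\Lambda$. A sampled row satisfies $|a_j|\le b_j$ for a known probability vector $b$. Form $\tilde a$ by keeping entry $j$ independently with probability $\min\{1,kb_j\}$ and dividing it by that probability. This reads at most $k$ entries in expectation. For $\|x\|\le1$,

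$$\mathbb E[\langle\tilde a-a,x\rangle^2\mid a,b]\le\sum_{j:\,b_j<1/k}\frac{b_jx_j^2}k\le\frac1{k^2},\qquad\mathbb E\|\tilde a\|^2\le2.$$

The convex function $\mathbb E\,\psi(\langle\tilde a,x\rangle)$ is therefore within $1/k$ of the normalized objective. Averaged projected stochastic subgradient descent minimizes it to accuracy $\sqrt2/k$ in $k^2$ steps. The total error is at most $4/k$.

**Lower bound.** Let $N=k^2$ and $x=(w,u)\in\mathbb R^N\times\mathbb R^k$. Draw independent uniform signs $s_{ij}$, put $u^\circ=k^{-1/2}\mathbb 1$, and define

$$f(w,u)=\frac1N\sum_{i=1}^N\Big|w_i-\frac1k\sum_{j=1}^ks_{ij}u_j\Big|+\frac1k\|u-u^\circ\|_1.$$

This is a least absolute deviations problem whose entries have known magnitudes, with $\Lambda=3$. Take $R=11$. Other radii follow by scaling.

Let $t_i=k^{-3/2}\sum_js_{ij}$, so that $\mathbb Et_i^2=k^{-2}$. The point with $u=u^\circ$ and with $w_i$ equal to $t_i$ clipped to $[-10/k,10/k]$ is feasible. Since $(|t|-b)_+\le t^2/(4b)$ for $b>0$, we get $\mathbb E\min_{\mathcal X}f\le1/(40k)$.

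Now condition on the algorithm's observations and its output $(w,u)$. Let $J_i$ index the unread signs in row $i$. These signs remain independent and uniform. By symmetry and the Khinchin inequality $\mathbb E|\sum_js_jv_j|\ge\|v\|/\sqrt2$ (Szarek, 1976), the $i$th absolute value has conditional mean at least

$$\frac{\|u_{J_i}\|}{\sqrt2\,k}\ge\frac{\|u_{J_i}\|_1}{\sqrt2\,k^{3/2}}\ge\frac{|J_i|}{\sqrt2\,k^2}-\frac{\|u-u^\circ\|_1}k.$$

If at most $k^3/2$ entries are read in expectation, then $\frac1N\sum_i\mathbb E|J_i|\ge k/2$. Hence $\mathbb Ef(w,u)\ge1/(2\sqrt2\,k)$. The expected suboptimality exceeds $0.3/k=\Lambda R/(110k)$. □

## B. Procedures for Efficient Updates

### B.1. A primal-dual block method

We use a method of the type studied by Zhang and Xiao (2017) and Chambolle et al. (2018), and include a proof for our parameter choice. Consider

$$\min_x\max_y\ \sum_bg_b(x_b)+\langle y,Hx\rangle-h(y),\qquad Hx=\sum_bH_bx_b,$$

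where $g_b$ and $h$ are closed, proper and $\mu$-strongly convex. Let $(x^\star,y^\star)$ be the saddle point, and set

$$\tau=\sum_b(\|H_b\|_F+\mu),\qquad\pi_b=\frac{\|H_b\|_F+\mu}\tau,\qquad\omega=1-\frac{2\mu}{3\tau}.$$

Start from $x^0=x^{-1}=0$, $y^0=0$ and $\zeta^0=0$. At step $t$, draw $b\sim\pi$, leave the other blocks of $x$ unchanged, and compute

$$\begin{aligned}
y^{t+1}&=\operatorname*{argmin}_y\ h(y)-\langle y,Hx^t+\omega\zeta^t\rangle+\tfrac\tau2\|y-y^t\|^2,\\
x_b^{t+1}&=\operatorname*{argmin}_{x_b}\ g_b(x_b)+\langle y^{t+1},H_bx_b\rangle+\tfrac{\tau\pi_b}2\|x_b-x_b^t\|^2,\\
\zeta^{t+1}&=H(x^{t+1}-x^t)/\pi_b.
\end{aligned}$$

**Lemma 2.** *We have $\mathbb E\|x^t-x^\star\|^2\le3\omega^t(\|x^\star\|^2+\|y^\star\|^2)$.*

**Proof of Lemma.** Write $u^t=x^t-x^\star$ and $v^t=y^t-y^\star$. Let $\hat u_b$ be the value that $u_b^{t+1}$ takes if block $b$ is drawn. The optimality conditions and strong monotonicity give

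$$\begin{aligned}
(\tfrac\tau2+\mu)\|v^{t+1}\|^2&\le\tfrac\tau2\|v^t\|^2-\tfrac\tau2\|v^{t+1}-v^t\|^2+\langle v^{t+1},Hu^t+\omega\zeta^t\rangle,\\
(\tfrac{\tau\pi_b}2+\mu)\|\hat u_b\|^2&\le\tfrac{\tau\pi_b}2\|u_b^t\|^2-\tfrac{\tau\pi_b}2\|\hat u_b-u_b^t\|^2-\langle v^{t+1},H_b\hat u_b\rangle.
\end{aligned}$$

Put $P_t=\sum_b(\frac\tau2+\frac\mu{\pi_b})\|u_b^t\|^2$, and let $\mathbb E_t$ average over the block drawn at step $t$. Sum the second inequality over $b$, and use $\mu/\pi_b\le\tau$ and $H\hat u=Hu^t+\mathbb E_t\zeta^{t+1}$. This gives

$$\mathbb E_t\Big[P_{t+1}+\tfrac\tau2\|x^{t+1}-x^t\|^2+\langle v^{t+1},\zeta^{t+1}\rangle\Big]\le\omega P_t-\langle v^{t+1},Hu^t\rangle.$$

Since $\|\zeta^t\|\le\tau\|x^t-x^{t-1}\|$, we also have

$$\omega\langle v^{t+1}-v^t,\zeta^t\rangle-\tfrac\tau2\|v^{t+1}-v^t\|^2\le\omega\tfrac\tau2\|x^t-x^{t-1}\|^2.$$

Combine these two bounds with the inequality for $v^{t+1}$, noting that $\frac\tau2\le\omega(\frac\tau2+\mu)$. We obtain $\mathbb E_tQ_{t+1}\le\omega Q_t$ for

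$$Q_t=P_t+(\tfrac\tau2+\mu)\|v^t\|^2+\tfrac\tau2\|x^t-x^{t-1}\|^2+\langle v^t,\zeta^t\rangle.$$

Finally, $Q_t\ge\frac\tau2\|u^t\|^2$ and $Q_0\le\frac{3\tau}2(\|x^\star\|^2+\|y^\star\|^2)$. □

### B.2. Proof of Proposition 5

Binary search in the cumulative sums implements all grouping and sampling in time $\tilde O(T)$. It remains to implement Step 2. Fix a round, drop the index $k$, and put $\mu=1/K$.

**A certificate for the gap.** Define

$$\psi_i^\mu(z)=\max_y\{yz-\psi_i^*(y)-\mu y^2/2\},\qquad G(x)=\langle\tilde\ell,x\rangle+\frac1N\sum_i\psi_i^\mu(\langle\tilde a_i,x\rangle).$$

Given $x\in\mathcal X$, let $y_i$ be the maximizer at $z=\langle\tilde a_i,x\rangle$. The sketched Lagrangian at $y$ is affine with gradient $\nabla G(x)$. Its value at $x$ is at least $G(x)$, and $\psi_i^\mu\ge\psi_i-\mu/2$. The gap of $(x,y)$ is therefore at most $\mu/2+\chi(x)$, where

$$\chi(x):=\max_{x'\in\mathcal X}\langle\nabla G(x),x-x'\rangle.$$

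It suffices to find $x\in\mathcal X$ with $\chi(x)\le\mu/2$. This condition can be checked in time $\tilde O(T)$, since all vectors involved have $O(mT)$ nonzero entries.

**Regularized subproblems.** Let $H$ have rows $\tilde a_i/\sqrt N$, with blocks given by the groups of Section 2.1. For $\nu\ge\mu$, let $x(\nu)$ minimize $G+\frac\nu2\|\cdot\|^2$. The minimum is over $\mathcal X$ in the box case and over $\mathbb R^d$ in the ball case. This is a problem of the form in Section B.1, with

$$h(y)=\frac1N\sum_i\psi_i^*(\sqrt Ny_i)+\frac\mu2\|y\|^2.$$

Coordinates that appear in no sketch decouple and have closed-form solutions. Each remaining block has at most $N$ coordinates and $N$ nonzero entries, so an iteration costs $O(N)$.

Put $W=2+\tau+\|\tilde\ell\|$ and $\eta=1/(48K^2W^2)$. Then $\|\nabla G\|\le W$, $\|x(\nu)\|\le W/\nu$ and $\|y^\star\|\le1$. Moreover, $\nabla G$ is $KW^2$-Lipschitz, so $\chi$ is $4KW^2$-Lipschitz on the ball of radius 2. By Lemma 2 and Markov's inequality, $O(\tau K\log(KW))$ iterations find $x(\nu)$ within distance $\eta$, except with probability $\eta$.

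**Boxes.** Optimality gives $\chi(x(\mu))\le\mu\|x(\mu)\|(1-\|x(\mu)\|)\le\mu/4$. A feasible $\eta$-approximation of $x(\mu)$ therefore passes the check.

**Balls.** Here $\nabla G(x(\nu))=-\nu x(\nu)$, so

$$\chi(x(\nu))=\nu\|x(\nu)\|(1-\|x(\nu)\|).$$

By strong convexity, $\nu\mapsto x(\nu)$ is $K^2W$-Lipschitz. Bisect $[\mu,2W]$, moving the lower endpoint when the computed norm exceeds 1 and the upper endpoint otherwise. Stop when the interval has length at most $\eta/(K^2W)$.

If every solve is accurate, the final upper endpoint $\nu$ satisfies $\|x(\nu)\|\le1+\eta$. In addition, either $\nu\le\mu+\eta$ or $\|x(\nu)\|\ge1-2\eta$. In both cases $\chi(x(\nu))\le\mu/4+4W\eta$. Project an $\eta$-approximation of $x(\nu)$ onto the ball. The result is within $2\eta$ of $x(\nu)$, so it satisfies

$$\chi\le\mu/4+4W\eta+8KW^2\eta\le\mu/2.$$

**Total time.** An attempt makes $O(\log(KW))$ solves and succeeds with probability at least $1/2$. We repeat it until the check passes. Given the sketches, the round therefore costs $\tilde O((1+\tau)T\log^2W)$ in expectation.

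By (3), the block for group $g$ satisfies

$$\mathbb E\|H_g\|_F^2=\sum_{j\in g}\frac{q(g)}{q_j}\,\mathbb Ea_j^2\le q(g)^2.$$

There are at most $2K$ blocks, so Minkowski's inequality gives $(\mathbb E\tau^2)^{1/2}\le3$. Also $\|\ell_k\|\le m$, so the martingale bound of Section A.4 gives $\mathbb E\|\tilde\ell\|^2\le(m+1)^2$. By Cauchy–Schwarz, each round has expected cost $\tilde O(T)$. Summing over the $m+1$ rounds completes the proof. □
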